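# A Sharp Logarithmic Threshold for Ordered Data Estimators with an Estimated Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ordered data estimator of Lewbel and Schennach (2007) estimates an inverse density weighted expectation from spacings of order $k$. We determine how large $k$ must be when the sorting variable depends on $p$ parameters estimated in a first step. We assume a bounded outcome that vanishes near the ends of the support, a Hölder density and regression function, a Lipschitz index whose parameters all reorder the data, and $k=n^{o(1)}$. The usual two step normal limit then holds for every asymptotically linear first step if and only if $k/\ln n\to\infty$. The worst case extra error is $\sigma(p\ln n/(kn))^{1/2}$, where $\sigma^2$ is the efficient variance. Theorem 6 of Lewbel and Schennach takes $k=o(\ln n)$, and we give a counterexample to it throughout that range. The requirement $k/\ln n\to\infty$ extends to a general class of local quadrature rules, so no reweighting within that class avoids it.

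JEL codes: C13, C14, C21

Keywords: Semiparametric, Generated Regressor, Spacings, Stochastic Equicontinuity, Lower Bound.

## 1 Introduction

Let $(y_1,w_1),\ldots,(y_n,w_n)$ be i.i.d., and let $x(\gamma)=X(w,\gamma)$ be a scalar index that is known up to $\gamma\in\mathbb R^p$. Write $f_\gamma$ for its density and $g_\gamma$ for the regression of $y$ on it. The target is the value $\theta=\theta(\gamma^*)$, at the true parameter $\gamma^*$, of

$$\theta(\gamma)=E\left[\frac{y}{f_\gamma(x(\gamma))}\right]=\int g_\gamma(x)\,dx. \tag{1}$$

Lewbel and Schennach (2007), hereafter LS, sort the data by the index and compute

$$\tilde\theta_k(\gamma)=\sum_{i=1}^{n-k}y_{[i]}\,\frac{x_{[i+k]}-x_{[i]}}{k}, \tag{2}$$

where $x_{[i]}$ are the order statistics of $x(\gamma)$ and $y_{[i]}$ are their concomitants. If $\gamma^*$ is known, this estimator is root $n$ normal for each fixed $k$, with variance $(1+1/k)\sigma^2$. Here $\sigma^2=E[\operatorname{Var}(y|x)/f^2(x)]$, and we omit $\gamma$ when it equals $\gamma^*$. Any sufficiently slow growth of $k$ gives efficiency.

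For an estimated $\gamma^*$, Theorem 6 of LS asserts the usual two step normal limit when the first step $\hat\gamma$ is asymptotically linear, $k\to\infty$ and $k=o(\ln n)$. They leave open whether the stochastic equicontinuity behind that assertion holds for fixed $k$.

We show that $\ln n$ is a lower limit for $k$. Suppose that $y$ is bounded and vanishes near the ends of the support, that $k=n^{o(1)}$, and that the smoothness and reordering conditions of Section 2 hold. Then the largest error that an asymptotically linear first step can add to the usual expansion of $n^{1/2}(\tilde\theta_k(\hat\gamma)-\theta)$ is, to first order,

$$\sigma\sqrt{\frac{p\ln n}{k}}. \tag{3}$$

The two step limit is therefore valid for all such first steps exactly when $k/\ln n\to\infty$. When $k=o(\ln n)$, any such first step can be altered by at most $n^{-0.99}$ so that the second step is not even root $n$ consistent. The lower bound covers a general class of rules that integrate each gap using the $k$ observations on either side. With a generated regressor, none of these rules can avoid sample size dependent smoothing unless the first step is restricted further.

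To see where (3) comes from, note that (2) gives each observation the weight $1/(nf)$ times a random factor with mean one and variance $1/k$. These factors contribute an error of variance $\sigma^2/k$ on the root $n$ scale. Moving $\gamma$ by much more than $k/n$ gives each observation new neighbors, and so draws the factors again. A root $n$ neighborhood of $\gamma^*$ thus contains about $n^{p/2}$ nearly independent draws of the error, and (3) is the size of their maximum. Asymptotic linearity does not prevent $\hat\gamma$ from selecting an extreme draw.

Stochastic equicontinuity is the standard route to two step limits (Andrews, 1994). Mammen, Rothe and Schienle (2012) and Escanciano, Jacho-Chávez and Lewbel (2014) give sufficient conditions for uniform expansions of kernel estimators with generated regressors. For nearest neighbor matching on an estimated score, Abadie and Imbens (2016) and He and Han (2023) avoid uniformity by rounding the first step to a grid of mesh proportional to $n^{-1/2}$, following Andreou and Werker (2012). Holzmann and Meister (2024) extend the tuning free approach of LS to multivariate observed regressors. We are not aware of an earlier necessary condition on the amount of smoothing in this problem. The condition $k/\ln n\to\infty$ is familiar from uniform consistency of nearest neighbor density estimates (Devroye and Wagner, 1977). The logarithm there comes from a maximum over $x$. Here $x$ is integrated out and the maximum is over $\gamma$.

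The main difficulty is that $y$ may depend on all of $w$. The residuals are then centered given $x(\gamma)$ for each $\gamma$ separately, but no single conditioning works for all $\gamma$. We use a covariance identity for Poisson samples in which the two centerings are applied one after the other. We combine it with the Lindeberg method for smoothed maxima (Chatterjee, 2005; Chernozhukov, Chetverikov and Kato, 2013), applied to a minimum of maxima (see also Peccati and Turchi, 2023).

Section 2 states the results. Section 3 gives the counterexample and shows that an ordinary minimum distance procedure is affected. All proofs are collected in the Appendix.

## 2 Asymptotics

### 2.1 Main results

The dimension $p$ is fixed, and $\Gamma$ is an open ball centered at $\gamma^*$.

**Condition 1** *The pairs $(y_i,w_i)$ are i.i.d. and $y$ is bounded.*

**Condition 2** *$|X(w,\gamma)-X(w,\gamma')|\le L|\gamma-\gamma'|$ for all $w$ and all $\gamma,\gamma'\in\Gamma$.*

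**Condition 3** *There are compact intervals $I$ and $J$, with $I$ in the interior of $J$, such that $y=0$ whenever $x(\gamma)\notin I$ for some $\gamma\in\Gamma$. On $J$, uniformly in $\gamma\in\Gamma$, the density $f_\gamma$ exists and is bounded away from zero, and $f_\gamma$ and $g_\gamma$ are Hölder continuous with exponent $h\in(1/2,1]$.*

**Condition 4** *$\sigma^2>0$, and $\theta(\gamma)$ is differentiable at $\gamma^*$ with gradient $B$.*

**Condition 5** *For some $C$, all $t>0$ and all distinct $\gamma,\gamma'\in\Gamma$,*

$$P\big[x_1(\gamma),x_2(\gamma)\in J,\ |x_1(\gamma)-x_2(\gamma)|\le t,\ |x_1(\gamma')-x_2(\gamma')|\le t\big]\le \frac{Ct^2}{|\gamma-\gamma'|}.$$

The smoothness in Condition 3 is that of LS. The requirement that $y$ vanish outside $I$ removes boundary effects. Condition 5 says that neighbors separate when $\gamma$ moves. Our upper bounds do not use it.

Condition 5 holds, for small $\Gamma$, for a regression residual $x(\gamma)=x-z'(\gamma-\gamma^*)$ if $z$ is bounded and $(x,z)$ has a bounded density for $x$ near $J$. Indeed, given the first observation, the event confines $x_2(\gamma)$ to an interval of length $2t$ and $z_2$ to a slab of width $4t/|\gamma-\gamma'|$. An intercept has no effect on the estimator and should be left out of $\gamma$.

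We next define the class of estimators. Let $s_j=x_{[j+1]}-x_{[j]}$, with ties broken by index. A *local rule of order $k$* is

$$\hat\theta(\gamma)=\sum_{j=k}^{n-k}\ \sum_{l=1-k}^{k}\phi_l(s_{j-k+1},\ldots,s_{j+k-1})\,y_{[j+l]}. \tag{4}$$

Both $k$ and the functions $\phi_l$ may depend on $n$.

**Condition 6** *$k=n^{o(1)}$. Each $\phi_l(t_{1-k},\ldots,t_{k-1})$ is positively homogeneous of degree one on $[0,\infty)^{2k-1}$ and Lipschitz, with a common constant $K\le n^{o(1)}$. Moreover, $\sum_l\phi_l(t)=t_0$.*

Thus the length of each gap is shared among the $2k$ surrounding observations, in a way that does not depend on the units of $x$. The shares may be negative and may depend nonlinearly on the spacings.

Except for the $2k$ observations at each end, the total weight of $y_{[i]}$ is one function $\omega$ of the $2k-1$ spacings on each side of $x_{[i]}$. Let $\mathcal E$ be a vector of $4k-2$ independent standard exponential variables, and put

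$$v=\operatorname{Var}\,\omega(\mathcal E),\qquad \lambda_n=\sigma\sqrt{p\,v\ln n}. \tag{5}$$

Lemma 8 shows that $v\ge 1/(4k-2)$ for every local rule.

The estimator (2) corresponds to $\phi_l=t_0/k$ for $l\le0$ and $\phi_l=0$ otherwise, so $v=1/k$. The trapezoid estimator of LS has $k=1$ and $v=1/2$. These estimators differ from (4) only in the weights of the extreme observations. By Condition 3, those observations have $y=0$ with probability approaching one (w.p.a. 1), uniformly in $\gamma$ near $\gamma^*$.

Define the linear term and the remainder by

$$S_n=n^{-1/2}\sum_{i=1}^n\frac{y_i-g(x_i)}{f(x_i)},\qquad D_n(\gamma)=n^{1/2}\big(\hat\theta(\gamma)-\theta(\gamma)\big)-S_n, \tag{6}$$

where terms with $x_i\notin I$ are zero. Let $r_n=n^{-1/2}\ln n$. A *lattice point* is a point of $n^{-5}\mathbb Z^p$.

**Theorem 1** *Suppose that Conditions 1 through 6 hold.*

*(i) $\sup_{|\gamma-\gamma^*|\le r_n}|D_n(\gamma)|/\lambda_n\xrightarrow{p}1$.*

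*(ii) Let $1/2<\alpha<1$ and $0<\tau<\sqrt{2(1-\alpha)}$. W.p.a. 1, for every $\gamma_0$ within $r_n$ of $\gamma^*$ and every $|t|\le\tau\lambda_n$, there is a lattice point $\gamma$ such that*

$$|\gamma-\gamma_0|\le n^{-\alpha}\qquad\text{and}\qquad|D_n(\gamma)-t|\le n^{-1/3}.$$

Part (ii) holds for all centers at once. It therefore applies around any root $n$ consistent first step, however that step depends on the sample.

Call $\hat\gamma$ *asymptotically linear* if $n^{1/2}(\hat\gamma-\gamma^*)=n^{-1/2}\sum_i\Psi_i+o_p(1)$, where $\Psi_i=\Psi(y_i,w_i)$ has mean zero and finite variance. The usual approximation to $n^{1/2}(\hat\theta(\hat\gamma)-\theta)$ is

$$L_n=S_n+B'n^{-1/2}\sum_{i=1}^n\Psi_i\xrightarrow{d}N(0,V),\qquad V=\operatorname{Var}\left[\frac{y-g(x)}{f(x)}+B'\Psi\right].$$

For a radius $\rho_n=o(n^{-1/2})$, let $\hat\gamma^+$ maximize $\hat\theta(\gamma)$ over the lattice points within $\rho_n$ of $\hat\gamma$. This estimator is computed from the data alone and has the same influence function as $\hat\gamma$. Unless stated otherwise, $\rho_n=n^{-1/2}/\ln n$.

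**Theorem 2** *Suppose that Conditions 1 through 6 hold and that $\hat\gamma$ is asymptotically linear. Then*

$$\big|n^{1/2}(\hat\theta(\hat\gamma)-\theta)-L_n\big|\le\lambda_n+o_p(1+\lambda_n), \tag{7}$$

$$n^{1/2}(\hat\theta(\hat\gamma^+)-\theta)-L_n=\lambda_n+o_p(1+\lambda_n). \tag{8}$$

*If instead $\rho_n=n^{-\alpha}$ with $1/2<\alpha<1$, the left side of (8) is at least $\sqrt{2(1-\alpha)}\,\lambda_n-o_p(1+\lambda_n)$. In particular, the limit $N(0,V)$ holds for all first steps with influence function $\Psi$ if and only if $v\ln n\to0$.*

**Corollary 3** *Under the conditions of Theorem 2, no local rule has the limit $N(0,V)$ for all first steps with influence function $\Psi$ unless $k/\ln n\to\infty$. For the estimator (2), this condition is also sufficient. If $k=o(\ln n)$, then $n^{1/2}(\hat\theta(\hat\gamma^+)-\theta)\xrightarrow{p}\infty$ for every local rule.*

For example, $k=\lceil(\ln n)^2\rceil$ in (2) is valid for every $h>1/2$. At the threshold $k\sim c\ln n$, the first step $\hat\gamma^+$ produces the limit $N(\sigma\sqrt{p/c},V)$. Below the threshold, the first step can move the second step to any root $n$ consistent target.

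**Theorem 4** *Under the conditions of Theorem 2, suppose that $v\ln n\to\infty$ and fix $\alpha\in(1/2,1)$. Let $T_n$ be any statistic with $T_n-\theta=O_p(n^{-1/2})$. Let $\check\gamma$ minimize $|\hat\theta(\gamma)-T_n|$ over the lattice points within $n^{-\alpha}$ of $\hat\gamma$. Then $\hat\theta(\check\gamma)=T_n+o_p(n^{-1/2})$.*

### 2.2 Extensions

#### 2.2.1 First steps that do not use y

The estimator $\hat\gamma^+$ uses the outcomes. Forbidding this changes the constant, but in general not the threshold. Let

$$\mu(w)=E[y|w],\qquad\sigma_w^2=E\big[(\mu(w)-g(x))^2/f^2(x)\big].$$

**Theorem 5** *Suppose that Conditions 1 through 6 hold, and that $\hat\gamma$ is asymptotically linear and depends only on $w_1,\ldots,w_n$.*

*(i) If $\sigma_w>0$, then (7) holds with $\sigma_w\sqrt{pv\ln n}$ in place of $\lambda_n$. So does (8), if $\hat\gamma^+$ is computed with $\mu(w_i)$ in place of $y_i$.*

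*(ii) If $\sigma_w=0$, then $D_n(\hat\gamma)=O_p(v^{1/2})$, so $v\to0$ is enough for the limit $N(0,V)$.*

Arbitrarily slow growth of $k$ in (2) is thus valid for this whole class of first steps precisely when $E[y|w]=E[y|x]$.

#### 2.2.2 Fixed spacings

In our notation, LS ask whether $D_n(\hat\gamma)-D_n(\gamma^*)\xrightarrow{p}0$ for fixed $k$. This fails even when the first step comes from a separate sample.

**Corollary 6** *Suppose that Conditions 1 through 6 hold for a rule that does not depend on $n$. If $\hat\gamma$ is asymptotically linear, then $D_n(\hat\gamma^+)-D_n(\gamma^*)\xrightarrow{p}\infty$. If instead $\hat\gamma$ is independent of the sample and $n^{1/2}(\hat\gamma-\gamma^*)$ has a limit law with no atom at zero, then*

$$D_n(\hat\gamma)-D_n(\gamma^*)\xrightarrow{d}N(0,2v\sigma^2).$$

## 3 Examples

### 3.1 A Counterexample

Let $u$ be uniform on $[0,1]$, let $z$ be uniform on $[-1,1]$, and let $\zeta$ be a random sign, all independent. Let $\chi$ be a nonzero smooth function supported in $[1/3,2/3]$. Put

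$$w=(u,z),\qquad X(w,\gamma)=u+\gamma z\,u(1-u),\qquad y=\chi(u)\zeta .$$

The parameter is $\gamma^*=E[z]=0$, estimated by the sample mean $\hat\gamma$ of the $z_i$. Take $\Gamma=(-1/8,1/8)$.

For each $z$ and $\gamma$, the map $u\mapsto X$ is a smooth bijection of $[0,1]$ with derivative in $[7/8,9/8]$. Hence $f_\gamma$ has support $[0,1]$, is bounded away from zero there, and is smooth in $(x,\gamma)$. Since $E[y|w]=0$, we have $g_\gamma\equiv0$, $\theta(\gamma)\equiv0$, $B=0$ and $V=\sigma^2=\int\chi^2$. All assumptions of Theorem 6 of LS therefore hold for the first step $\hat\gamma^+$, whose influence function is $z$.

Our Conditions 1 through 5 also hold, with $I=[1/4,3/4]$ and $J=[1/8,7/8]$. For Condition 5, note that the index is linear in $\gamma$, and that $(u,zu(1-u))$ has a bounded density for $u$ away from $0$ and $1$.

For any $k\to\infty$ with $k=o(\ln n)$, their theorem gives $n^{1/2}\tilde\theta_k(\hat\gamma^+)\xrightarrow{d}N(0,\sigma^2)$. By (8), however,

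$$n^{1/2}\tilde\theta_k(\hat\gamma^+)=(1+o_p(1))\,\sigma\sqrt{(\ln n)/k}\xrightarrow{p}\infty .$$

The gap in their proof is at its equation (54), where an expansion established for each given $\gamma$ is used at the random point $\hat\gamma$. Their results for an observed regressor are not affected.

Taking $y=\chi(u)(\zeta+z)$ instead gives $\sigma_w>0$. Theorem 5 then yields divergence with a first step that never uses $y$.

### 3.2 Minimum Distance Tests

Standard procedures also search over $\gamma$. To test $\theta=\theta_0$, one may stack the two steps and minimize

$$Q_n(\gamma,\theta_0)=n\,m'W_nm,\qquad m=\begin{pmatrix}\hat\gamma-\gamma\\ \hat\theta(\gamma)-\theta_0\end{pmatrix},$$

where $W_n$ converges in probability to a positive definite matrix. With efficient weighting, conventional theory compares $\inf_\gamma Q_n$ with a $\chi^2_1$ critical value $q>0$. The associated confidence set is $\mathcal C_n=\{\theta_0:\inf_\gamma Q_n(\gamma,\theta_0)\le q\}$.

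**Corollary 7** *Under the conditions of Theorem 2, suppose that $v\ln n\to\infty$, and let $0<\epsilon<1$. Then $\inf_\gamma Q_n(\gamma,\theta_0)\xrightarrow{p}0$ uniformly over $n^{1/2}|\theta_0-\theta|\le(1-\epsilon)\lambda_n$. W.p.a. 1, $\mathcal C_n$ contains all these values and contains no $\theta_0$ with $n^{1/2}|\theta_0-\theta|\ge(1+\epsilon)\lambda_n$.*

So when $k=o(\ln n)$, the probability of rejecting a false value at distance $O(n^{-1/2})$ tends to zero. Moreover, at $\theta_0=\theta$, any $\check\gamma$ that minimizes $Q_n$ up to $o_p(1)$ has influence function $\Psi$ and satisfies $n^{1/2}(\hat\theta(\check\gamma)-\theta)\xrightarrow{p}0$. If $V>0$, the restricted minimum distance estimator is itself a first step for which the limit $N(0,V)$ fails.

## 4 Conclusion

With an observed regressor, the randomness of the spacings adds $\sigma^2/k$ to the variance of the ordered data estimator. With an estimated regressor, under our conditions, it permits a shift of $\sigma\sqrt{(p\ln n)/k}$. The shift vanishes exactly when $k/\ln n\to\infty$, and no local rule removes it with fewer neighbors.

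These are worst case statements over first steps with a given influence function. They do not say that a particular first step, such as least squares on the same sample, produces the shift. They do show that a theorem for $k=O(\ln n)$ must assume more about the first step than asymptotic linearity. We have not treated unbounded outcomes, or lower bounds for indices with discrete regressors.

## Appendix A

Conditions 1 through 6 are in force, and $n$ is large. The positive constants $c$ and $C$ may change from line to line. We write $U\lesssim U'$ if $U\le n^{o(1)}U'$, with a nonrandom factor that does not depend on $\gamma$. Probabilities involving uncountable suprema may be read as outer probabilities.

Let $\Lambda$ be the set of lattice points within $2r_n$ of $\gamma^*$. An event indexed by $\gamma$ is *overwhelming* if it fails with probability $O(n^{-M})$ for every $M$, uniformly in $\gamma$. Since $\Lambda$ has polynomial size, such events hold simultaneously on $\Lambda$ with overwhelming probability.

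For an observation $a=(y,w)$, call $x_a(\gamma)=X(w,\gamma)$ its *$\gamma$-value*. Put

$$\varepsilon_\gamma(a)=y-g_\gamma(x_a(\gamma)),\qquad e_\gamma(a)=\frac{\varepsilon_\gamma(a)}{f_\gamma(x_a(\gamma))},\qquad\delta=\frac{k(\ln n)^2}{n}.$$

Both $\varepsilon_\gamma(a)$ and $e_\gamma(a)$ are zero when $x_a(\gamma)\notin I$. The densities $f_\gamma$ are uniformly bounded on $J$, because they are uniformly Hölder and have integral at most one. We use two facts repeatedly.

**(F1)** For a sample of size between $n/2$ and $2n$, or of Poisson size with mean $n$, it is overwhelming that every subinterval of $J$ of length $\delta/2$ contains more than $2k$ and at most $Cn\delta$ $\gamma$-values. This follows from Chernoff's bound on a partition of $J$ into intervals with lengths between $\delta/8$ and $\delta/4$.

**(F2)** Given the sample size and the $\gamma$-values, the $\varepsilon_\gamma(a_i)$ are independent and centered. If the coefficients $d_i$ are determined by these quantities, Hoeffding's inequality shows that it is overwhelming that

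$$\Big|\sum_i d_i\,\varepsilon_\gamma(a_i)\Big|\le\|\varepsilon_\gamma\|_\infty\,(\ln n)\Big(\sum_i d_i^2\Big)^{1/2}.$$

**Lemma 8** *$E\omega(\mathcal E)=1$, $E\omega(\mathcal E)^4\lesssim1$ and $v\ge1/(4k-2)$. In particular, $v\lesssim1$ and $1/v\lesssim1$.*

**Proof.** The weight $\omega$ is the sum of the $\phi_l$, each evaluated on a block of $2k-1$ consecutive spacings. These blocks of $\mathcal E$ have the same law, and $\sum_l\phi_l(t)=t_0$, so $E\omega=1$.

Let $m=4k-2$ and let $R$ be the sum of the entries of $\mathcal E$. Since $\phi_l(0)=0$, we have $|\omega|\le2kKR$, which bounds the fourth moment. By homogeneity, $\omega(\mathcal E)=R\,\omega(\mathcal E/R)$, and the gamma variable $R$ is independent of $\mathcal E/R$. Hence $E\omega(\mathcal E/R)=1/m$ and $E\omega(\mathcal E)^2\ge m(m+1)/m^2$. ■

**Lemma 9** *For small $d=|\gamma-\gamma'|$, each of*

$$|\theta(\gamma)-\theta(\gamma')|,\qquad\|\varepsilon_\gamma-\varepsilon_{\gamma'}\|_\infty,\qquad\|e_\gamma-e_{\gamma'}\|_\infty$$

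*is at most $Cd^{1/3}$. So is $|f_\gamma(x_a(\gamma))-f_{\gamma'}(x_a(\gamma'))|$ when $x_a(\gamma)\in I$.*

**Proof.** Let $\xi\in I$ and $t=d^{2/3}$. The indicators of $x(\gamma)\in[\xi,\xi+t]$ and $x(\gamma')\in[\xi,\xi+t]$ differ only if $x(\gamma)$ is within $Ld$ of an endpoint. This has probability at most $Cd$. Take expectations of the two indicators, with and without the factor $y$, and divide by $t$. By Hölder continuity,

$$|f_\gamma(\xi)-f_{\gamma'}(\xi)|+|f_\gamma(\xi) g_\gamma(\xi)-f_{\gamma'}(\xi)g_{\gamma'}(\xi)|\le C(t^h+d/t)\le Cd^{1/3}.$$

The claims follow from Conditions 2 and 3, since $g_\gamma$ vanishes outside $I$. ■

We now localize the weights. Let $\eta$ be a finite collection of observations, and let $a$ be a further observation with $\xi=x_a(\gamma)\in I$. Call $a$ *regular* in $\eta$ at $\gamma$ if each of $[\xi-\delta,\xi)$ and $(\xi,\xi+\delta]$ contains at least $2k$ $\gamma$-values of $\eta$. In that case put

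$$A_\gamma(a,\eta)=n\omega-1/f_\gamma(\xi),$$

with $\omega$ evaluated at the spacings around $a$ in $\eta+a$. In all other cases, including $\xi\notin I$, put $A_\gamma(a,\eta)=0$.

Then $|A_\gamma|\lesssim1$. It depends on $a$ only through $\xi$, and on $\eta$ only through the $\gamma$-values within $\delta$ of $\xi$. For $U\subset I$, define

$$Z_U(\gamma;\eta)=n^{-1/2}\sum_{a\in\eta}\varepsilon_\gamma(a)\,A_\gamma(a,\eta-a)\,1(x_a(\gamma)\in U).$$

Let $\eta_n$ be the sample. Extend it to an infinite i.i.d. sequence, and let $\Pi$ consist of the first $N$ terms, where $N$ is an independent Poisson variable with mean $n$. Thus $\Pi$ is a Poisson process.

Cut $I$ into consecutive intervals whose lengths alternate between $n^{-1/4}$ and $n^{-1/3}$, the last one possibly truncated. Let $I_1,I_2,\ldots$ be the long intervals, and from now on let $U$ be their union. Put

$$Y_j(\gamma)=\frac{Z_{I_j}(\gamma;\Pi)}{\sigma\sqrt v},\qquad Y=\sum_jY_j .$$

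We regard $Y_j$ and $Y$ as vectors indexed by $\Lambda$.

**Lemma 10** *(a) W.p.a. 1, $|D_n(\gamma')-D_n(\gamma)|\lesssim n^{-1/2}$ for all $\gamma\in\Lambda$ and all $|\gamma'-\gamma|\le\sqrt p\,n^{-5}$.*

*(b) W.p.a. 1, both $\max_\Lambda|D_n-Z_I(\cdot\,;\eta_n)|$ and $\max_\Lambda|D_n-\sigma\sqrt v\,Y|$ are at most $n^{-c}$.*

*(c) The $Y_j$ are independent and centered, and $E\|Y_j\|_\infty^3\lesssim n^{-3/8}$ uniformly in $j$.*

**Proof.** (a) Put $t=2L\sqrt p\,n^{-5}$ and fix $\gamma\in\Lambda$. Mark observation $i$ if its $\gamma$-value is in $J$ and within $t$ of the $\gamma$-value of an earlier observation. Given the earlier observations, this has probability at most $Cnt$. So the probability of $\ln n$ or more marks is at most $(Cn^2t)^{\ln n}$.

Unmarked values in $J$ are more than $t$ apart, so each marked value has at most two of them within distance $t$. It is therefore overwhelming that at most $3\ln n$ values in $I$ lie within $t$ of another value.

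Passing from $\gamma$ to $\gamma'$ moves every value, and hence every order statistic, by at most $t/2$. Only observations with values in $I$ contribute to $\hat\theta$. Those with no other value within $t$ keep their rank, and their weights change by $\lesssim t$. By (F1), the others have weights $\lesssim\delta$ in absolute value at both $\gamma$ and $\gamma'$. Thus

$$|\hat\theta(\gamma')-\hat\theta(\gamma)|\lesssim nt+\delta\ln n\lesssim1/n.$$

Lemma 9 bounds the change in $\theta(\gamma)$.

(b) On the event in (F1), all observations with values in $I$ are regular. Writing $\omega_i(\gamma)$ for the weight of observation $i$, we then have

$$D_n(\gamma)-Z_I(\gamma;\eta_n)=n^{-1/2}\sum_i(e_\gamma-e_{\gamma^*})(a_i)+n^{1/2}\Big(\sum_i\omega_i(\gamma)\,g_\gamma(x_i(\gamma))-\theta(\gamma)\Big).$$

The summands in the first term are i.i.d. and centered. By Lemma 9 and Hoeffding's inequality, it is overwhelming that this term is at most $Cr_n^{1/3}\ln n$ in absolute value.

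In the second term, gap $j$ contributes $n^{1/2}$ times

$$\sum_l\phi_l\cdot\big(g_\gamma(x_{[j+l]})-g_\gamma(x_{[j]})\big)+\int_{x_{[j]}}^{x_{[j+1]}}\big(g_\gamma(x_{[j]})-g_\gamma(x)\big)\,dx .$$

This is zero unless $[x_{[j-k+1]},x_{[j+k]}]$ meets $I$. In that case the interval has length at most $\delta$ by (F1), and the display is $\lesssim\delta^{1+h}$ in absolute value. The gaps with $k\le j\le n-k$ cover $I$. Hence the second term is $\lesssim n^{1/2-h}$, which proves the first bound.

Next, $|N-n|\le n^{1/2}\ln n$ w.p.a. 1. Given such an $N$, we can write

$$Z_I(\gamma;\eta_n)-Z_I(\gamma;\Pi)=n^{-1/2}\sum_i d_i\,\varepsilon_\gamma(a_i),$$

with $|d_i|\lesssim1$ determined by the $\gamma$-values. A coefficient is nonzero only if its observation has a value in $I$ within $\delta$ of one of the $|N-n|$ added or removed values. By (F1) there are $\lesssim n^{1/2}$ such coefficients, so by (F2) the difference is $\lesssim n^{-1/4}$.

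Similarly, $I\setminus U$ contains $\lesssim n^{11/12}$ values, so $|Z_{I\setminus U}(\gamma;\Pi)|\lesssim n^{-1/24}$. Both bounds are overwhelming, and the second claim follows.

(c) The vector $Y_j$ depends only on the points of $\Pi$ whose $\gamma^*$-values are within $\delta+2Lr_n=o(n^{-1/3})$ of $I_j$. These regions are disjoint, which gives independence. Centering follows by conditioning on the $\gamma$-values.

By (F1) and (F2), $\|Y_j\|_\infty\lesssim n^{-1/8}$ with overwhelming probability. We always have $\|Y_j\|_\infty\lesssim N$. The Cauchy–Schwarz inequality shows that the exceptional event contributes negligibly to the third moment. ■

**Lemma 11** *Fix $\kappa>0$. There is $c>0$ such that, uniformly in $\gamma,\gamma'\in\Lambda$:*

*(a) $|EY(\gamma)^2-1|\le n^{-c}$;*

*(b) $|EY(\gamma)Y(\gamma')|\le n^{-c}$ if $|\gamma-\gamma'|\ge n^{-1+\kappa}$;*

*(c) $E(Y(\gamma)-Y(\gamma'))^2\le n^{-c}$ if $|\gamma-\gamma'|\le n^{-1-\kappa}$.*

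**Proof.** Put $H_\gamma(a,\eta)=A_\gamma(a,\eta)1(x_a(\gamma)\in U)$, and let $a,b$ be independent observations that are independent of $\Pi$. The Mecke formula (Last and Penrose, 2018, Chapter 4) states that, for bounded measurable $F$,

$$E\sum_{a'\in\Pi}F(a',\Pi-a')=nEF(a,\Pi),\qquad E\sum_{a'\ne b'\in\Pi}F(a',b',\Pi-a'-b')=n^2EF(a,b,\Pi).$$

Therefore $\sigma^2v\,EY(\gamma)Y(\gamma')=T_1+T_2$, where

$$T_1=E\big[\varepsilon_\gamma(a)\varepsilon_{\gamma'}(a)H_\gamma(a,\Pi)H_{\gamma'}(a,\Pi)\big],$$

$$T_2=nE\big[\varepsilon_\gamma(a)\varepsilon_{\gamma'}(b)H_\gamma(a,\Pi+b)H_{\gamma'}(b,\Pi+a)\big].$$

Let $\Delta=H_\gamma(a,\Pi+b)-H_\gamma(a,\Pi)$ and $\Delta'=H_{\gamma'}(b,\Pi+a)-H_{\gamma'}(b,\Pi)$. The product of the two $H$ factors in $T_2$ equals

$$H_\gamma(a,\Pi+b)H_{\gamma'}(b,\Pi)+H_\gamma(a,\Pi)\Delta'+\Delta\Delta'.$$

The first summand involves $a$ only through $x_a(\gamma)$, given which $\varepsilon_\gamma(a)$ is centered. The second involves $b$ only through $x_b(\gamma')$, given which $\varepsilon_{\gamma'}(b)$ is centered. Both contribute zero, so

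$$T_2=nE\big[\varepsilon_\gamma(a)\varepsilon_{\gamma'}(b)\Delta\Delta'\big]. \tag{9}$$

(a) If $\gamma'=\gamma$, then $\Delta\Delta'$ also involves $a$ only through $x_a(\gamma)$, so $T_2=0$.

Given $x_a(\gamma)=\xi\in I$, couple the $\gamma$-values of $\Pi$ with a homogeneous Poisson process of intensity $nf_\gamma(\xi)$. They can be made to agree on $[\xi-\delta,\xi+\delta]$ except with probability $Cn\delta^{1+h}\lesssim n^{-h}$. For the homogeneous process, $n\omega-1/f_\gamma(\xi)$ has the law of $(\omega(\mathcal E)-1)/f_\gamma(\xi)$, and regularity is overwhelming. By Lemma 8,

$$\big|E[A_\gamma(a,\Pi)\,|\,a]\big|\lesssim n^{-h},\qquad\big|E[A_\gamma(a,\Pi)^2\,|\,a]-v/f_\gamma^2(\xi)\big|\lesssim n^{-h}. \tag{10}$$

Hence $T_1=vE[e_\gamma(a)^2\,1(x_a(\gamma)\in U)]+O(n^{-c})$. This equals $v\sigma^2+O(n^{-c})$, by Lemma 9 and because $I\setminus U$ has length $O(n^{-1/12})$.

(b) For $x_a(\gamma)\in I$, let $R_a$ be the set of observations that are within $\delta$ of $a$ in both $\gamma$-value and $\gamma'$-value. For other $a$, let $R_a$ be empty. Condition 5 gives

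$$nP[b\in R_a]\le Cn\delta^2/|\gamma-\gamma'|\lesssim n^{-\kappa}.$$

Since $\Delta\Delta'=0$ unless $b\in R_a$, (9) gives $|T_2|\lesssim n^{-\kappa}$.

For $T_1$, condition on $a$ with $x_a(\gamma)\in I$, and delete from $\Pi$ its points in $R_a$. The deletion changes something with probability at most $nP[b\in R_a\,|\,a]$. Afterwards the two $H$ factors depend on disjoint parts of a Poisson process, so they are independent. Their conditional covariance before the deletion is therefore $\lesssim nP[b\in R_a\,|\,a]$ in absolute value. With (10), this gives $|T_1|\lesssim n^{-\kappa}+n^{-2h}$.

(c) Put $t=2Ln^{-1-\kappa}$. Call $(a,\eta)$ *exceptional* if one of the following holds:

- $x_a(\gamma)$ is within $t$ of an endpoint of a long interval;
- $x_a(\gamma)\in U$, and some $\gamma$-value of $\eta$ is within $t$ of it;
- at $\gamma$ or at $\gamma'$, the value of $a$ is in $U$ but $a$ is not regular in $\eta$.

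By (F1), $(a,\Pi)$ is exceptional with probability at most $Cn^{-\kappa}$.

If $(a,\eta)$ is not exceptional, the two values of $a$ are either both outside $U$ or both inside it. In the latter case $a$ has the same rank at $\gamma$ and $\gamma'$, and each spacing changes by at most $t$. In either case, using Lemma 9,

$$|H_\gamma(a,\eta)-H_{\gamma'}(a,\eta)|\lesssim nt+n^{-1/3}. \tag{11}$$

Together with Lemma 9 and part (a), this gives $T_1=v\sigma^2+O(n^{-c})$.

For $T_2$, let $\Delta''=H_\gamma(b,\Pi+a)-H_\gamma(b,\Pi)$. Replacing $\Delta'$ by $\Delta''$ in (9) gives zero, because $\Delta\Delta''$ involves $a$ only through $x_a(\gamma)$. Hence

$$|T_2|\lesssim nE\big[1\big(x_a(\gamma)\in I,\ |x_a(\gamma)-x_b(\gamma)|\le\delta\big)\,|\Delta'-\Delta''|\big].$$

Given $(b,\Pi)$, the indicator equals one with probability at most $C\delta$. With $t$ in place of $\delta$, the probability is at most $Ct$. If $(b,\Pi)$ is not exceptional and $|x_a(\gamma)-x_b(\gamma)|>t$, then $(b,\Pi+a)$ is not exceptional either, and (11) bounds $|\Delta'-\Delta''|$. Thus

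$$|T_2|\lesssim n\delta\,(nt+n^{-1/3}+n^{-\kappa})+nt=O(n^{-c}).$$

It follows that $EY(\gamma)Y(\gamma')=1+O(n^{-c})$, and part (a) completes the proof. ■

**Lemma 12** *Let $G$ be a centered Gaussian vector with the covariance of $Y$. Let $\mathcal F$ be a nonrandom family of at most $|\Lambda|$ nonempty subsets of $\Lambda$, and put $M(z)=\min_{F\in\mathcal F}\max_{\gamma\in F}z(\gamma)$. Uniformly in $u$ and $\mathcal F$,*

$$P[M(Y)\le u]\le P[M(G)\le u+3]+o(1),\qquad P[M(Y)\ge u]\le P[M(G)\ge u-3]+o(1).$$

*The same holds with $-Y$ in place of $Y$.*

**Proof.** Put $\beta=\ln|\Lambda|$. Define $\tilde M$ by replacing each maximum with the soft maximum $\beta^{-1}\ln\sum e^{\beta z}$, and the minimum with $-\beta^{-1}\ln\sum e^{-\beta z}$. The two replacements err in opposite directions, each by at most one, so $|\tilde M-M|\le1$.

The $m$th derivative of a soft maximum in directions $z_1,\ldots,z_m$ is $\beta^{m-1}$ times a joint cumulant of these vectors under a probability on the coordinates. For $m\le3$ it is therefore bounded by $C\beta^{m-1}\prod_i\|z_i\|_\infty$.

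Let $\psi$ be a translate of a fixed smooth monotone function that passes between $0$ and $1$ over an interval of length one. By the chain rule, the third derivative of $\psi\circ\tilde M$ in direction $z$ is bounded by $C\beta^2\|z\|_\infty^3$.

Write $G=\sum_jG_j$, with independent centered Gaussian $G_j$ having the covariances of the $Y_j$. By Lemma 10(c), the coordinates of $G_j$ have variance $\lesssim n^{-1/4}$, so $E\|G_j\|_\infty^3\lesssim n^{-3/8}$.

Replace $Y_j$ by $G_j$ one $j$ at a time and expand to second order. The first and second order terms have equal expectations. There are $O(n^{1/4})$ blocks, so

$$\big|E\psi(\tilde M(Y))-E\psi(\tilde M(G))\big|\le C\beta^2\sum_jE\big(\|Y_j\|_\infty^3+\|G_j\|_\infty^3\big)\lesssim n^{-1/8}.$$

For the first inequality, let $\psi$ fall from $1$ to $0$ on $[u+1,u+2]$. For the second, let it rise on $[u-2,u-1]$. The argument for $-Y$ is identical. ■

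**Proof. (of Theorem 1)** *Upper bound in (i).* Fix a small $\kappa>0$. Choose a subset of $\Lambda$ with $\lesssim n^{p(1/2+\kappa)}$ points that comes within $n^{-1-\kappa}$ of every point of $\Lambda$. By Lemma 11(a) and a union bound, the maximum of $G$ on this subset is at most $\sqrt{p(1+4\kappa)\ln n}$ w.p.a. 1.

By Lemma 11(c), each other coordinate of $G$ differs from one of these by a normal variable with variance at most $n^{-c}$. There are polynomially many such differences, so their maximum is $o_p(1)$. Lemma 12 with $\mathcal F=\{\Lambda\}$, applied to $Y$ and to $-Y$, now gives

$$\max_\Lambda|Y|\le\sqrt{p(1+4\kappa)\ln n}+4\qquad\text{w.p.a. 1.}$$

Lemma 10 transfers this bound to $D_n/(\sigma\sqrt v)$ on the whole ball, because $1/v\lesssim1$. Since $\kappa$ is arbitrary, the upper bound follows.

*Part (ii).* Choose $\kappa>0$ with $\tau^2<2(1-\alpha-3\kappa)$. Consider the cubes of side $n^{-\alpha}/\sqrt p$ centered at the lattice points within $3r_n/2$ of $\gamma^*$. In each cube choose a set $F$ of at least $n^{p(1-\alpha-2\kappa)}$ lattice points at mutual distance at least $n^{-1+\kappa}$. Let $\mathcal F$ be the family of these sets.

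Let $\bar G$ be $G$ standardized to unit variances. By Lemma 11, its correlations within each $F$ are at most $\varrho=n^{-c}$. Slepian's (1962) inequality states that raising the correlations of a centered Gaussian vector with unit variances cannot decrease the probability that its maximum is at most $u$. So, with independent standard normal $N_0,N_1,\ldots$ and their distribution function $\Phi$,

$$P\Big[\max_F\bar G\le u\Big]\le P\Big[\sqrt\varrho\,N_0+\sqrt{1-\varrho}\max_{1\le i\le|F|}N_i\le u\Big]\le e^{-1/(2\varrho)}+\Phi\Big(\frac{u+1}{\sqrt{1-\varrho}}\Big)^{|F|}.$$

Take $u=\sqrt{2p(1-\alpha-3\kappa)\ln n}$. Then

$$1-\Phi\big((u+1)/\sqrt{1-\varrho}\big)=n^{-p(1-\alpha-3\kappa)+o(1)},$$

so the preceding probability is at most $\exp(-n^{c})$. A union bound over $\mathcal F$ and Lemma 11(a) give $M(G)>u-1$ w.p.a. 1. By Lemma 12, $M(Y)$ and $M(-Y)$ both exceed $u-4$ w.p.a. 1.

By Lemma 10(b), every cube then contains a lattice point where $D_n>\tau\lambda_n$ and another where $D_n<-\tau\lambda_n$. Join them by a path of adjacent lattice points inside the cube. By Lemma 10(a), each step changes $D_n$ by less than $n^{-1/3}$. Hence $D_n$ comes within $n^{-1/3}$ of every $|t|\le\tau\lambda_n$ along the path. The cube centered at the lattice point nearest to $\gamma_0$ lies within $n^{-\alpha}$ of $\gamma_0$, which proves (ii).

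Letting $\alpha\downarrow1/2$ with $\gamma_0=\gamma^*$ gives the lower bound in (i). ■

**Proof. (of Theorem 2)** Let $\rho_n=o(n^{-1/2})$. By Condition 4 and asymptotic linearity, uniformly over $|\gamma-\hat\gamma|\le\rho_n$,

$$n^{1/2}(\hat\theta(\gamma)-\theta)=L_n+D_n(\gamma)+o_p(1). \tag{12}$$

This ball lies within $r_n$ of $\gamma^*$ w.p.a. 1. Theorem 1(i) therefore gives (7) and the upper bound in (8).

Theorem 1(ii) with $\gamma_0=\hat\gamma$ gives the claim for $\rho_n=n^{-\alpha}$. The radius $n^{-1/2}/\ln n$ eventually exceeds $n^{-\alpha}$ for every $\alpha>1/2$, which gives the lower bound in (8).

If $\lambda_n\to0$, then (7) gives the limit $N(0,V)$. Otherwise $\lambda_n\ge2c>0$ along a subsequence. Along it, $n^{1/2}(\hat\theta(\hat\gamma^+)-\theta)\ge L_n+c$ w.p.a. 1, so the left side cannot have the same limit law as $L_n$. ■

**Proof. (of Corollary 3)** Apply Theorem 2, using $v\ge1/(4k-2)$ in general and $v=1/k$ for (2). ■

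**Proof. (of Theorem 4)** The variable $t=n^{1/2}(T_n-\theta)-L_n$ is $O_p(1)$, while $\lambda_n\to\infty$. Apply Theorem 1(ii) with this $t$ and $\gamma_0=\hat\gamma$, and use (12). ■

**Proof. (of Theorem 5)** The outcome $\mu(w)$ satisfies Conditions 1 and 3, with the same $g_\gamma$ and $\theta(\gamma)$ as $y$. Let $D_n^\mu$ be its remainder. Let $\mathcal N$ be the set of $i$ with $x_i(\gamma)\in I$ for all $\gamma\in\Gamma$. Then

$$D_n(\gamma)-D_n^\mu(\gamma)=n^{-1/2}\sum_{i\in\mathcal N}\big(y_i-\mu(w_i)\big)\big(n\omega_i(\gamma)-1/f(x_i)\big). \tag{13}$$

We claim that, w.p.a. 1,

$$\sup_{|\gamma-\gamma^*|\le r_n}\ n^{-1}\sum_{i\in\mathcal N}\big(n\omega_i(\gamma)-1/f(x_i)\big)^2\le Cv. \tag{14}$$

By (F1), all summands are $\lesssim1$. By Lemma 9 and the proof of Lemma 10(a), moving $\gamma$ to the nearest lattice point and replacing $f(x_i)$ by $f_\gamma(x_i(\gamma))$ changes the average by at most $n^{-c}$. It therefore suffices to bound $n^{-1}\sum_{a\in\eta_n}A_\gamma(a,\eta_n-a)^2$ on $\Lambda$.

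As in Lemma 10(b), passing to $\Pi$ and discarding the short intervals affects $\lesssim n^{11/12}$ summands. What remains is a sum of $O(n^{1/4})$ independent nonnegative block terms. Their total mean is at most $Cv$ by the Mecke formula and (10), and each is $\lesssim n^{-1/4}$ on the event in (F1). Truncate them at that level and apply Hoeffding's inequality. It is then overwhelming that the sum exceeds $Cv$ by $\lesssim n^{-1/8}$, which proves (14).

Given $w_1,\ldots,w_n$, the estimator $\hat\gamma$ is fixed, and the summands in (13) are independent and centered. By (14) and Chebyshev's inequality,

$$D_n(\hat\gamma)=D_n^\mu(\hat\gamma)+O_p(v^{1/2}).$$

The same holds for $\hat\gamma^+$ computed from $\mu$, which also depends only on the $w_i$.

If $\sigma_w>0$, apply Theorem 1 to $D_n^\mu$ as in the proof of Theorem 2. Since $v^{1/2}=o(\lambda_n)$, part (i) follows from (12).

If $\sigma_w=0$, the residual of $\mu$ at $\gamma^*$ is zero. By Lemma 9, its residuals at $\gamma\in\Lambda$ are bounded by $Cr_n^{1/3}$. Lemma 10(a) and the first bound in Lemma 10(b) do not use $\sigma>0$. Together with (F2), they give $\sup_{|\gamma-\gamma^*|\le r_n}|D_n^\mu|\le n^{-c}=o(v^{1/2})$ w.p.a. 1. This proves (ii). ■

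**Proof. (of Corollary 6)** Lemmas 10 and 11(a) give $D_n(\gamma^*)=O_p(1)$. The first claim then follows from (8) and (12).

For the second, $n^{-3/4}\le|\hat\gamma-\gamma^*|\le r_n$ w.p.a. 1. By independence, it suffices to treat an arbitrary nonrandom sequence $\gamma_n$ in this range. Let $\gamma$ and $\gamma'$ be the lattice points nearest to $\gamma_n$ and $\gamma^*$. By Lemma 10,

$$D_n(\gamma_n)-D_n(\gamma^*)=\sigma\sqrt v\sum_j\big(Y_j(\gamma)-Y_j(\gamma')\big)+o_p(1).$$

The summands are independent and centered. Their variances sum to $2+o(1)$ by Lemma 11, and their third absolute moments sum to $o(1)$ by Lemma 10(c). Lyapunov's theorem gives the result. ■

**Proof. (of Corollary 7)** Choose $\alpha>1/2$ and $\tau$ with $1-\epsilon<\tau<\sqrt{2(1-\alpha)}$. W.p.a. 1, the number $t=n^{1/2}(\theta_0-\theta)-L_n$ satisfies $|t|\le\tau\lambda_n$ for all $\theta_0$ in the stated range. Theorem 1(ii) and (12) give a $\gamma$ within $n^{-\alpha}$ of $\hat\gamma$ such that $\hat\theta(\gamma)-\theta_0=o_p(n^{-1/2})$, uniformly in $\theta_0$. At this $\gamma$ we have $Q_n=o_p(1)$.

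Conversely, if $Q_n(\gamma,\theta_0)\le q+1$, then w.p.a. 1 both $|\gamma-\hat\gamma|$ and $|\hat\theta(\gamma)-\theta_0|$ are at most $Cn^{-1/2}$. Theorem 1(i) and Condition 4 then give

$$n^{1/2}|\theta_0-\theta|\le(1+o_p(1))\lambda_n+O_p(1),$$

uniformly over $\mathcal C_n$. Since $\lambda_n\to\infty$, the claim follows. ■

## References

Abadie, A. and G. W. Imbens, 2016, Matching on the Estimated Propensity Score, Econometrica 84, 781–807.

Andreou, E. and B. J. M. Werker, 2012, An Alternative Asymptotic Analysis of Residual-Based Statistics, Review of Economics and Statistics 94, 88–99.

Andrews, D. W. K., 1994, Asymptotics for Semiparametric Econometric Models via Stochastic Equicontinuity, Econometrica 62, 43–72.

Chatterjee, S., 2005, A Simple Invariance Theorem, arXiv:math/0508213.

Chernozhukov, V., D. Chetverikov and K. Kato, 2013, Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors, Annals of Statistics 41, 2786–2819.

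Devroye, L. P. and T. J. Wagner, 1977, The Strong Uniform Consistency of Nearest Neighbor Density Estimates, Annals of Statistics 5, 536–540.

Escanciano, J. C., D. T. Jacho-Chávez and A. Lewbel, 2014, Uniform Convergence of Weighted Sums of Non and Semiparametric Residuals for Estimation and Testing, Journal of Econometrics 178, 426–443.

He, Y. and F. Han, 2023, On Propensity Score Matching with a Diverging Number of Matches, arXiv:2310.14142.

Holzmann, H. and A. Meister, 2024, Multivariate Root-n-Consistent Smoothing Parameter Free Matching Estimators and Estimators of Inverse Density Weighted Expectations, arXiv:2407.08494.

Last, G. and M. Penrose, 2018, Lectures on the Poisson Process (Cambridge University Press, Cambridge).

Lewbel, A. and S. M. Schennach, 2007, A Simple Ordered Data Estimator for Inverse Density Weighted Expectations, Journal of Econometrics 136, 189–211.

Mammen, E., C. Rothe and M. Schienle, 2012, Nonparametric Regression with Nonparametrically Generated Covariates, Annals of Statistics 40, 1132–1170.

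Peccati, G. and N. Turchi, 2023, The Discrepancy between Min-Max Statistics of Gaussian and Gaussian-Subordinated Matrices, Stochastic Processes and their Applications 158, 315–341.

Slepian, D., 1962, The One-Sided Barrier Problem for Gaussian Noise, Bell System Technical Journal 41, 463–501.
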